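\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\defn}[1]{\par\medskip\noindent\emph{Definition #1.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{Exactly calibrated confidence intervals for a binomial proportion:
Nominal average coverage for many weightings at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most recommended intervals for a binomial proportion $p$ have less than their nominal coverage at some values of $p$. They are defended on the ground that their coverage is about right on average, but the verdict then depends on how the average is weighted. Garthwaite, Moustafa and Elfadaly obtained exact averages by averaging between an estimator's own limits. We ask whether a non-randomised interval can have exactly the nominal average coverage for a rich family of weightings that is fixed in advance.

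We show that it can. Let $\alpha\le 1/4$ be the nominal tail probability, put $L=\log(1/\alpha)$, and suppose that the sample size $n$ exceeds a certain absolute multiple of $L$. A feedback iteration gives monotone equal-tail intervals that lie inside the Clopper-Pearson intervals. In one version, a sliding average of the coverage equals the nominal level at \emph{every} $p$, for a band-limited window (reflected at 0 and 1) whose standard deviation has order $L/n$. A second version is exact under every polynomial prior density of degree up to order $(n/L)^{1/2}$. At a fixed level, its error is $O(n^{-s-1/2})$ under every prior density with $s$ continuous derivatives on $[0,1]$, for all $s$ at once. No non-randomised limits improve the order of the window or of the degree, and no monotone limits improve the worst-case rate. At a fixed level and for large $n$, either version can be tuned to be shorter on average than the exact randomised interval. Exactness under polynomial priors extends, without monotonicity, to any function of several independent proportions whose level sets have measure zero.
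\end{abstract}

\section{Introduction}
Equal-tail interval estimators for a binomial success probability $p$ are of three kinds. The Clopper-Pearson interval never has less than its nominal coverage, and usually has more. The randomised interval of Stevens (1950) has exactly the nominal coverage, but two analysts with the same data will report different intervals. The third kind includes the Wilson, Jeffreys and mid-$p$ intervals, whose coverages oscillate about the nominal level. These are the intervals that are usually recommended (Agresti and Coull, 1998; Brown et al., 2001), and the case for them is that the oscillations roughly cancel on average.

The difficulty with this argument is that an average needs weights. A Bayesian interval has the nominal average coverage under its own prior, and the level of a Clopper-Pearson interval can be adjusted to achieve the same under any one prior (Reiczigel, 2003; Thulin, 2014). A reader who prefers other weights then has no exact statement. Results for many weightings have been approximate. Bayarri and Berger (2004) smooth the coverage of the Jeffreys interval with a sliding kernel and find it close to nominal. Woodroofe (1986) develops asymptotic expansions of coverage averaged over smooth priors, and Brown et al.\ (2002) examine such averages for the binomial. The corrected limits of Hall (1982) and Cai (2005) remove the non-oscillating coverage errors of order $n^{-1/2}$ and $n^{-1}$, leaving a remainder of $O(n^{-3/2})$ for $p$ away from 0 and 1.

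Garthwaite et al.\ (2021) argue that approximate statements should give way to a criterion that an estimator either meets or fails. They call an estimator \emph{locally correct} if its one-sided coverage averages at least $1-\alpha$ between each pair of neighbouring limits. Their optimal locally correct (OLC) method makes all these averages equal to $1-\alpha$, and they show that it is the shortest locally correct method for $n\le200$ at the usual levels. Thus averaging over distances of order $1/n$ can turn an approximation into an equality. However, the ranges of averaging are selected by the estimator that is being judged. The same authors try fixed subintervals of equal length and find the resulting optimal estimators unsatisfactory.

In this paper we determine how far the dependence on the weights can be removed. Write $L=\log(1/\alpha)$, and suppose that $\alpha\le1/4$ and that $n/L$ exceeds an absolute constant. We give one algorithm, in two versions, with the following results.
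\begin{enumerate}
\item[(a)] In the first version, the coverage averaged over a suitable sliding window of width of order $L/n$ is exactly nominal wherever the window is centred. No non-randomised limits achieve this with a window of smaller order, whatever its shape.
\item[(b)] In the second version, the average coverage is exactly nominal under all polynomial priors of degree up to order $(n/L)^{1/2}$, and this order cannot be increased. For fixed $\alpha$, the same limits have error $O(n^{-s-1/2})$ under all priors with $s$ continuous derivatives. For each $s$ this is the best worst-case rate that monotone limits can have.
\item[(c)] The intervals are monotone in the observed count, equivariant, and nested over a specified range of levels. For fixed $\alpha$ and large $n$ they can be made shorter on average than Stevens' intervals.
\end{enumerate}
In particular, systematic coverage error can be removed to all orders, for priors that need not vanish near 0 or 1.

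Several ideas are borrowed. The step that balances the coverage error over a short range is adapted from the OLC method. Feeding a filtered rounding error back into a quantiser is the principle of noise shaping in signal processing (Daubechies and DeVore, 2003), and Logan (1984) matches the low frequencies of a signal exactly by choosing the switching times of a square wave. The order $n^{1/2}$ in (b) parallels Bernstein's theorem on equal-weight quadrature (see Gilboa and Peled, 2017), and our impossibility proof starts from test polynomials of the kind used there. For several proportions we follow the topological method that Bondarenko et al.\ (2013) used for spherical designs. The purification theorem of Dvoretzky et al.\ (1951) also removes randomisation while preserving finitely many averages, but here it would give confidence \emph{sets} with no control of their shape.

Section~2 gives the definitions and Section~3 gives the estimator and the main results. In Section~4 it is compared with locally correct and randomised intervals. Section~5 treats a Poisson mean and functions of several proportions, and Section~6 notes what remains open. Proofs are in the supplementary material that follows the references.

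\section{Exactly calibrated confidence intervals}
Let $X\sim\mathrm{bin}(n,p)$, and write $b_x(p)=P(X=x\mid p)$ and $H_x(p)=P(X\le x\mid p)$, with $H_{-1}=0$. A non-randomised upper-tail estimator is a list of limits $u_0,\ldots,u_n$ in $[0,1]$. It is \emph{monotone} if $u_0\le\cdots\le u_n$. Its coverage and coverage error are
\[
C_u(p)=P(p\le u_X\mid p),\qquad \Delta(p)=C_u(p)-(1-\alpha).
\]
Unless otherwise indicated, integrals are over $[0,1]$. We use $c$ and $B$ for positive absolute constants that may change between appearances, and subscripts such as $\alpha$ or $s$ show what else a constant depends on.

\defn{1} The limits are \emph{calibrated} for a function $f$ if $\int\Delta f=0$. They are \emph{calibrated to degree $m$} if they are calibrated for every polynomial of degree at most $m$.
\medskip

When $f$ is a density, calibration means that the long-run coverage is exactly $1-\alpha$ in a series of studies whose values of $p$ are drawn from $f$. Calibration to degree $m$ is equivalent to calibration for every Beta$(i,j)$ density with positive integer parameters and $i+j\le m+2$.

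For local averages, extend $C_u$ to the real line by reflection at 0 and 1, so that it is even and has period 2. A \emph{window} is a non-degenerate random variable $T$ that is symmetric about 0.

\defn{2} The limits are \emph{locally exact} for the window $T$ if
\[
E\{C_u(q+T)\}=1-\alpha\qquad\text{for every }q\in[0,1].
\]

One useful window is a multiple of the variable $Z$ with density $(3/2\pi)(\sin t/t)^4$. It has variance $3/4$, and it is band-limited: its characteristic function vanishes outside $[-4,4]$.

Lower limits are defined by $l_x=1-u_{n-x}$. Their coverage at $p$ is $C_u(1-p)$, so they inherit local exactness and calibration to degree $m$. If $l_x\le u_x$ for all $x$, the equal-tail interval $[l_X,u_X]$ has coverage $C_u(p)+C_u(1-p)-1$, and it has the same properties at level $1-2\alpha$. We therefore state most results for upper limits only.

\section{A new interval estimator}
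Let $v_0<\cdots<v_{n-1}$ be the Clopper-Pearson upper limits, so that $H_x(v_x)=\alpha$, and put $v_{-1}=0$ and $v_n=1$. We say that limits \emph{interlace} if
\[
v_{x-1}<u_x<v_x\quad(x=0,\ldots,n-1),\qquad u_n=1 .
\]
Put $I_x=[v_{x-1},v_x]$. The \emph{cells} are $J_x=I_x$ for $x\le n-2$ and $J_{n-1}=I_{n-1}\cup I_n$. For interlacing limits, the error on $J_x$ depends only on $u_x$:
\begin{equation}\label{err}
\Delta(p)=\alpha-H_{x-1}(p)\ \text{ if }p\le u_x,\qquad
\Delta(p)=\alpha-H_x(p)\ \text{ if }p>u_x .
\end{equation}

The estimator uses a \emph{smoother} $Sf(q)=\int K(q,p)f(p)\,dp$, which has a \emph{width} $h$. To define our two smoothers, fix an even, infinitely differentiable function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Put $V_m(\theta)=\sum_{j\in\mathbb Z}\chi(j/m)\cos j\theta$ for integers $m\ge1$.

The \emph{cosine smoother} of order $m$ has width $h=1/m$ and kernel
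\[
K(q,p)=\tfrac12\{V_m(\pi q-\pi p)+V_m(\pi q+\pi p)\}.
\]
The \emph{polynomial smoother} of order $m$ has width $h=1/m^2$ and kernel
\[
K(q,p)=\zeta(q)\kappa(p-q)+\{1-\zeta(q)\}\kappa(q-p).
\]
Here $\zeta$ is a fixed smooth function that equals 1 on $[0,\frac13]$ and 0 on $[\frac23,1]$, while $\kappa$ vanishes outside $(0,\frac13)$ and
\[
\kappa(y)=\frac{16\,V_m(\theta)\sin^4(2m\theta)}{\pi\sin\theta}
\qquad\text{for }y=\tfrac13\sin^2(\theta/2),\ 0<\theta<\pi .
\]
The first smoother leaves $\cos(\pi jp)$ unchanged for $j=0,\ldots,m$, and the second leaves polynomials of degree at most $m$ unchanged (Lemma~A3).

The algorithm starts from the function $r=0$ and repeats two steps.
\begin{enumerate}
\item For $x=0,\ldots,n-1$, choose $u_x\in(v_{x-1},v_x)$ so that $\int_{J_x}(\Delta+r)=0$. Set $u_n=1$.
\item Replace $r(p)$ by $\int\{\Delta(q)+r(q)\}K(q,p)\,dq$.
\end{enumerate}
By (\ref{err}), step~1 consists of $n$ separate equations, each in one unknown. On the first pass it makes the average coverage nominal in every cell. Step~2 extracts the slowly varying error that is left, and the next pass offsets it. We call the limit of this process the \emph{feedback method}. Below, $A$ is one fixed and sufficiently large absolute constant.

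\head{Proposition 1.} Suppose that $0<\alpha\le1/4$ and that either smoother is used, with
\begin{equation}\label{width}
h\ge AL/n .
\end{equation}
Then step~1 always has a unique solution, and the algorithm converges to interlacing limits. For these limits there is a bounded function $g$, with $\int|g|\le B\alpha(L/n)^{1/2}$, such that
\begin{equation}\label{key}
\int\Delta f=\int g\,(f-Sf)\qquad\text{for every integrable }f.
\end{equation}

Hence the limits are calibrated for every function that the smoother leaves unchanged. The next two propositions give the consequences, and show that no method can do better by more than constant factors.

\head{Proposition 2.} Suppose that $0<\alpha\le1/4$.
\begin{enumerate}
\item[(i)] Let $1\le m\le n/(AL)$. With the cosine smoother of order $m$, the feedback limits are locally exact for every window whose characteristic function vanishes outside $[-\pi m,\pi m]$. One such window is $2Z/m$, whose standard deviation is at most $BL/n$ for the largest permitted $m$.
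\item[(ii)] If any non-randomised limits, monotone or not, are locally exact for a window with standard deviation $\tau$, then $\tau\ge c\min(1,L/n)$.
\end{enumerate}

\head{Proposition 3.} Suppose that $0<\alpha\le1/4$.
\begin{enumerate}
\item[(i)] Let $1\le m\le\{n/(AL)\}^{1/2}$. With the polynomial smoother of order $m$, the feedback limits are calibrated to degree $m$. Also, if $1\le s\le m+1$ and $f$ has $s$ continuous derivatives on $[0,1]$, then
\begin{equation}\label{rate}
\Big|\int\Delta f\Big|\le B_s\,\alpha\,(L/n)^{1/2}\,m^{-2s}\sup|f^{(s)}| .
\end{equation}
For the largest permitted $m$, this is at most $B_s\alpha(L/n)^{s+1/2}\sup|f^{(s)}|$.
\item[(ii)] If any non-randomised limits, monotone or not, are calibrated to degree $m$, then $m\le B\max\{1,(n/L)^{1/2}\}$.
\item[(iii)] For any monotone limits and any integer $s\ge1$, there is an infinitely differentiable density $f$ with $\sup|f^{(s)}|\le1$ and $|\int\Delta f|\ge c_{\alpha,s}\,n^{-s-1/2}$.
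\end{enumerate}

The limits in Proposition~3(i) do not depend on $s$ or $f$. With $\alpha$ fixed and the largest permitted $m$, their error under any infinitely differentiable prior on $[0,1]$ tends to zero faster than every power of $1/n$. The obstacle behind part~(ii) of both propositions is at the boundary: coverage is 1 below the smallest limit, and that limit cannot be moved far towards 0 without causing heavy undercoverage just above it.

The intervals have most of the regularity properties that are listed by Blyth and Still (1983) and by Garthwaite et al.\ (2021).

\head{Proposition 4.} Under the conditions of Proposition~1, the intervals $[l_x,u_x]$ are equivariant, contain $x/n$, lie within the Clopper-Pearson intervals, and have endpoints that increase strictly with $x$. If a single smoother with $h\ge A\log(1/\alpha_0)/n$ is used for all $\alpha\in[\alpha_0,1/4]$, then the intervals are nested over that range of $\alpha$.

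\section{Comparison with other methods}
\subsection{Locally correct intervals}
Limits $0<u_0<\cdots<u_n=1$ are locally correct if $\int_{u_{i-1}}^{u_i}\Delta\ge0$ for $i=1,\ldots,n$. These ranges are short, so it might be hoped that some locally correct method is accurate to high order under smooth priors. A linear prior already rules this out.

\head{Proposition 5.} If $0<\alpha\le1/4$, then for every $n$ all locally correct upper limits have average coverage at least $1-\alpha+c_\alpha n^{-3/2}$ under the Beta$(2,1)$ prior.
\medskip

This applies to the OLC method, and to the mid-$p$ method whenever it is locally correct. For the limits in Proposition~3(i) the same average is exactly $1-\alpha$. Some transfer of error across the limits, as occurs in the feedback method, is therefore necessary.

\subsection{Length of intervals}
The average expected length (AEL) of an estimator is its expected length averaged over a uniform distribution for $p$. Stevens' randomised interval is
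\[
\{p:\ \alpha\le H_{X-1}(p)+Ub_X(p)\le1-\alpha\},
\]
where $U$ is an independent uniform variable. It is a demanding benchmark, as it lies within the Clopper-Pearson interval and has no conservatism. Let $z$ be the $1-\alpha$ quantile of the standard normal distribution.

\head{Proposition 6.} Fix $0<\alpha\le1/4$ and let $n\to\infty$. For either smoother, uniformly over widths that satisfy (\ref{width}),
\[
\mathrm{AEL}(\text{Stevens})-\mathrm{AEL}(\text{feedback})
=\Big[\frac{\pi z}{12}+O\{(nh)^{-1/2}\}+o(1)\Big]n^{-3/2},
\]
where the implied constant depends only on $\alpha$. Hence there is a constant $B_\alpha$ such that, for all large $n$, the feedback method has the smaller AEL whenever $h\ge B_\alpha/n$.
\medskip

A width of order $1/n$ is still allowed here, so the saving in length is compatible with the optimal orders in $n$ that are given in Propositions~2 and~3.

\section{Other sampling models}
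The constants in Proposition~2 do not depend on $n$, so we can pass to the Poisson limit.

\head{Proposition 7.} Let $X$ be a Poisson variable and let $0<\alpha\le1/4$. There are non-randomised upper limits $u_0\le u_1\le\cdots$ for its mean whose coverage satisfies $E\{C_u(|q+\tau Z|)\}=1-\alpha$ for every $q\ge0$ and every $\tau\ge2AL$.
\medskip

Calibration for polynomial priors is also possible when there are nuisance parameters. Let $X_i\sim\mathrm{bin}(n_i,p_i)$ be independent for $i=1,\ldots,k$, and put $n=\min n_i$. Write $X$ and $p$ for the corresponding vectors. Let $\psi$ be a real Borel function on $(0,1)^k$, each of whose level sets has measure zero. Examples are the difference, ratio and odds ratio of two proportions. No smoothness is needed, so $\max_ip_i$ and $|p_1-p_2|$ are also covered.

\head{Proposition 8.} There is a constant $B_k$, depending only on $k$, with the following property. Suppose that $0<\alpha\le1/4$, $m\ge1$ and $\eta=B_k\,m(L/n)^{1/2}\le1/2$. Then there are non-randomised upper limits $u_x$ for $\psi(p)$ such that
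\[
\int_{[0,1]^k}P\{\psi(p)\le u_X\mid p\}\,f(p)\,dp=(1-\alpha)\int_{[0,1]^k}f(p)\,dp
\]
for every polynomial $f$ of degree at most $m$ in each variable. Moreover, under the uniform prior, the posterior probability that $\psi(p)>u_x$ is between $(1-\eta)\alpha$ and $(1+\eta)\alpha$ for every $x$.
\medskip

The last statement excludes artificial solutions: each limit is an ordinary posterior quantile at an adjusted level. Lower limits are obtained by applying the result to $-\psi$. With $\alpha$ fixed and the largest permitted $m$, Jackson's theorem on polynomial approximation gives an error of $O(n^{-s/2})$ under any prior with $s$ continuous derivatives on $[0,1]^k$. The order of $m$ is best possible when $k=1$ and $\psi(p)=p$, by Proposition~3(ii). We do not claim that these limits are monotone.

\section{Concluding comments}
This paper asked whether the statement that an interval has the right coverage on average can be made exact without singling out one set of weights. For sliding windows and for polynomial priors it can, and we have found the order of the narrowest possible window and of the highest possible degree. Both criteria are specified without reference to the estimator, and each is met by intervals that are sensible and short.

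The results have limitations. They hold for finite samples, but the existence statements have content only when $n/L$ exceeds a constant that we have not evaluated, and the proofs would give a large value. They do not establish which orders $m$ are attainable for the small samples tabulated by Garthwaite et al.\ (2021). Propositions~2(i) and~3(i) use different smoothers, and so concern different sets of limits. Coverage at individual values of $p$ still falls below the nominal level, as it must if a non-constant coverage is to have the nominal average. Lastly, we have not proved monotonicity in $n$, nor that the feedback intervals are the shortest that meet either criterion.

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Agresti, A. and Coull, B. A. (1998). Approximate is better than ``exact'' for interval estimation of binomial proportions. \emph{The American Statistician,} 52, 119--126.
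\item Bayarri, M. J. and Berger, J. O. (2004). The interplay of Bayesian and frequentist analysis. \emph{Statistical Science,} 19, 58--80.
\item Blyth, C. R. and Still, H. A. (1983). Binomial confidence intervals. \emph{Journal of the American Statistical Association,} 78, 108--116.
\item Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. \emph{Annals of Mathematics,} 178, 443--452.
\item Brown, L. D., Cai, T. T. and DasGupta, A. (2001). Interval estimation for a binomial proportion. \emph{Statistical Science,} 16, 101--133.
\item Brown, L. D., Cai, T. T. and DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. \emph{Annals of Statistics,} 30, 160--201.
\item Cai, T. T. (2005). One-sided confidence intervals in discrete distributions. \emph{Journal of Statistical Planning and Inference,} 131, 63--88.
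\item Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Annals of Mathematics,} 158, 679--710.
\item Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics,} 22, 1--21.
\item Garthwaite, P. H., Moustafa, M. W. and Elfadaly, F. G. (2021). Locally correct confidence intervals for a binomial proportion: A new criteria for an interval estimator. arXiv:2106.15521.
\item Gilboa, S. and Peled, R. (2017). Chebyshev-type quadratures for doubling weights. \emph{Constructive Approximation,} 45, 193--216.
\item Greenberg, S. and Mohri, M. (2014). Tight lower bound on the probability of a binomial exceeding its expectation. \emph{Statistics and Probability Letters,} 86, 91--98.
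\item Hall, P. (1982). Improving the normal approximation when constructing one-sided confidence intervals for binomial or Poisson parameters. \emph{Biometrika,} 69, 647--652.
\item Logan, B. F. (1984). Click modulation. \emph{AT\&T Bell Laboratories Technical Journal,} 63, 401--423.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms,} 30, 307--358.
\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A,} 77, 279--303.
\item Reiczigel, J. (2003). Confidence intervals for the binomial parameter: some new considerations. \emph{Statistics in Medicine,} 22, 611--621.
\item Stevens, W. L. (1950). Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika,} 37, 117--129.
\item Thulin, M. (2014). Coverage-adjusted confidence intervals for a binomial proportion. \emph{Scandinavian Journal of Statistics,} 41, 291--300.
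\item Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. \emph{Annals of Statistics,} 14, 1049--1067.
\end{description}

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $\ell=L/n$, $\sigma^2=np(1-p)$ and
\[
w(p)=\alpha(1+\sigma^2/L)^{-1/2}.
\]
Since $p(1-p)$ has slope at most 1 in absolute value,
\begin{equation}\label{slow}
w(q)\le w(p)\,(1+|p-q|/\ell)^{1/2}.
\end{equation}
For $0\le x\le n-1$, the function $d_x=-H_x'=(n-x)b_x/(1-p)=(x+1)b_{x+1}/p$ is the Beta$(x+1,n-x)$ density. It is log-concave, so $H_x$ and $1-H_x$ are log-concave in $p$. Also, $H_x(p)$ is log-concave in $x$.

\subsection*{Proof of Proposition 1}
Lemmas~A1 and~A2 show that moving $u_x$ can change the average error in $J_x$ by an amount of order $w$ in either direction. Lemma~A3 bounds the smoothers. Lemma~A4 shows that the corrections requested by step~2 are much smaller than $w$, and that the algorithm is a contraction.

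\head{Lemma A1.} Suppose that $0<\alpha\le1/3$, $0\le x\le n-1$ and $H_x(p)=\alpha$. Then
\begin{enumerate}
\item[(a)] $p\ge(x+1)/(n+1)$, $b_{x+1}(p)\ge b_x(p)$ and $d_x(p)\ge nb_x(p)$;
\item[(b)] $c\,w(p)\le b_x(p)\le B\,w(p)$.
\end{enumerate}

\head{Proof.} A variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lov\'asz and Vempala, 2007). Applying this to $d_x$ gives the first inequality in (a). The other two follow from the formulae for $d_x$.

For (b), put $\rho=b_x(p)/\alpha\le1$ and note that $L>1$. Bernstein's inequality gives
\begin{equation}\label{bern}
np-x\le(2L)^{1/2}\sigma+2L/3 .
\end{equation}
For the lower bound we may assume that $\rho\le1/2$. Log-concavity in $x$ gives $H_{x+j}(p)\le\alpha(1-\rho)^{-j}\le\alpha e^{2\rho j}$ for $j\ge0$. By Cantelli's inequality, $H_{x+j}(p)\ge1/2$ when $j=\lceil np+\sigma\rceil-x$, and this $j$ is at most $3(L^{1/2}\sigma+L)$ by (\ref{bern}). Hence $2\rho j\ge L-\log2\ge L/3$, and so $\rho\ge1/\{18(1+\sigma L^{-1/2})\}$.

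For the upper bound we may assume that $\sigma\ge8L^{1/2}$. Put $j=\lfloor\sigma L^{-1/2}\rfloor$. By (\ref{bern}), $np-(x-j)\le4L^{1/2}\sigma\le\sigma^2/2$, so $x-j>0$. For $x-j<i\le x$ we have $i\le(n+1)p$, so $(n+1-i)p\ge\sigma^2$ and
\[
\frac{b_{i-1}(p)}{b_i(p)}=1-\frac{(n+1)p-i}{(n+1-i)p}\ge1-\frac{4L^{1/2}}{\sigma}\ge\exp(-8L^{1/2}/\sigma).
\]
Thus $\alpha\ge(j+1)e^{-8}b_x(p)$, which gives $\rho\le e^8L^{1/2}/\sigma$. \done

Let $t_x$ be the right endpoint of $J_x$. Put $\omega_x=\int_{J_x}w$ and
\[
\Psi_x(u)=\int_{v_{x-1}}^u(\alpha-H_{x-1})-\int_u^{t_x}(H_x-\alpha)\qquad(0\le u\le1).
\]
Then $\Psi_x'=b_x$, and $\int_{J_x}\Delta=\Psi_x(u_x)$ for interlacing limits.

\head{Lemma A2.} Suppose that $n\ge2$, $0<\alpha\le1/4$ and $0\le x\le n-1$. Then
\begin{enumerate}
\item[(a)] $|J_x|\le2|I_x|\le8\ell$, and $w$ varies by a factor of at most 3 on $J_x$;
\item[(b)] $\Psi_x(v_x)\ge c\,\omega_x$ and $\Psi_x(v_{x-1})\le-c\,\omega_x$, and $0\le\alpha-H_{x-1}\le Bw$ on $J_x$;
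\item[(c)] $w(v_y)\le B|I_x|\,d_y(v_y)$ for $y\in\{x-1,x\}$ with $y\ge0$.
\end{enumerate}

\head{Proof.} Put $\gamma=H_x(v_{x-1})-\alpha$. The ratio $d_x/H_x$ is increasing, and
\begin{equation}\label{haz}
\log(1+\gamma/\alpha)=\int_{I_x}d_x/H_x .
\end{equation}

(a) We have $|I_0|=1-e^{-\ell}\le\ell$. For $x\ge1$, Lemma~A1(a) gives $v_{x-1}\ge x/(n+1)$, so $d_x(v_{x-1})\ge nb_x(v_{x-1})/2=n\gamma/2$. With $y=\gamma/\alpha$, equation (\ref{haz}) gives
\[
|I_x|\le\frac{2(1+y)\log(1+y)}{ny}\le\frac2n\{1+\log(1+y)\}\le\frac{2(1+L)}n\le4\ell .
\]
For the last cell, put $v=v_{n-2}$ and $H=H_{n-1}(v)=1-v^n$. As $(1-v)/v\ge-\log v$, we have $b_{n-1}(v)\ge-(1-H)\log(1-H)$. Therefore
\[
\alpha=H-b_{n-1}(v)\le\sum_{j\ge2}\frac{H^j}{j(j-1)}\le\frac{H^2(1+H)}2 .
\]
If $H\le2.2\alpha$, then $H\le0.55$ and the right side is below $0.94\alpha$. Hence $H>2.2\alpha$. The concave function $H_{n-1}$ thus falls by more than $1.2\alpha$ across $I_{n-1}$, and it falls by $\alpha$ across $I_n$. It follows that $|I_n|\le|I_{n-1}|$ and
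\begin{equation}\label{last}
\int_{J_{n-1}}(H_{n-1}-\alpha)\ge0.6\alpha|I_{n-1}|-0.5\alpha|I_n|\ge0.05\,\omega_{n-1}.
\end{equation}
The statement about $w$ now follows from (\ref{slow}).

(b) Put $\beta=b_x(v_x)\le\alpha$. By (a) and Lemma~A1, $\beta$ is within constant factors of $w$ on $J_x$, and $\beta|I_x|$ is within constant factors of $\omega_x$. Also $\gamma\ge c\beta$, because $\gamma=1-\alpha$ when $x=0$ and $\gamma=b_x(v_{x-1})\ge b_{x-1}(v_{x-1})$ otherwise.

If $F$ is log-concave on an interval $I$, with end values $a>0$ and $a+t$ in either order, where $t\ge0$, then
\[
\int_I(F-a)\ge a\int_I\log(F/a)\ge\tfrac12|I|\,a\log(1+t/a)\ge\tfrac13|I|\min(a,t).
\]
Applying this to $H_x$ on $I_x$ bounds $\Psi_x(v_{x-1})$ for $x\le n-2$, and (\ref{last}) covers $x=n-1$. Next, $\Psi_x(v_x)\ge\int_{I_x}(\alpha-H_{x-1})$. This equals $\alpha|I_0|$ when $x=0$. Otherwise it is at least $\beta|I_x|/3$, as $1-H_{x-1}$ has end values $1-\alpha$ and $1-\alpha+\beta$. Lastly, $0\le\alpha-H_{x-1}\le\beta$ on $J_x$ for $x\le n-2$, while $0\le\alpha-H_{n-2}\le\alpha=w(1)\le3w$ on $J_{n-1}$.

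(c) By (\ref{haz}), $|I_x|d_x(v_x)\ge\alpha\log(1+\gamma/\alpha)\ge c\beta$. For $x\ge1$, the ratio $d_{x-1}/(1-H_{x-1})$ is decreasing, so $\beta=\int_{I_x}d_{x-1}\le2|I_x|d_{x-1}(v_{x-1})$. \done

\head{Lemma A3.} The cosine smoother reproduces $\cos(\pi jp)$ for $0\le j\le m$, and the polynomial smoother reproduces polynomials of degree at most $m$. Both kernels are continuously differentiable and, for every $N\ge0$,
\begin{equation}\label{ker}
|K(q,p)|+h\,|\partial_qK(q,p)|\le B_N\,h^{-1}(1+|p-q|/h)^{-N}.
\end{equation}

\head{Proof.} The Fourier transform of $\chi$ is a Schwartz function, so Poisson summation gives
\begin{equation}\label{V}
|V_m(\theta)|+m^{-1}|V_m'(\theta)|\le B_N\,m(1+m|\theta|)^{-N}\qquad(|\theta|\le\pi).
\end{equation}
The cosine kernel equals $1+2\sum_{j\ge1}\chi(j/m)\cos(\pi jq)\cos(\pi jp)$, which gives its reproducing property. It satisfies (\ref{ker}) because $q+p$ is at least $|q-p|$ away from both 0 and 2.

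For the polynomial kernel, put
\[
W(\theta)=\tfrac83V_m(\theta)\sin^4(2m\theta)=V_m(\theta)\{1-\tfrac43\cos4m\theta+\tfrac13\cos8m\theta\}.
\]
The frequencies of $V_m$ are less than $2m$ in absolute value, so $W$ and $V_m$ have the same Fourier coefficients, namely 1, at frequencies $|j|\le m$. Let $P$ be a polynomial of degree at most $m$ and let $y=\frac13\sin^2(\theta/2)$. Then $P(y)$ is a cosine polynomial in $\theta$ of degree at most $m$, and $dy=\frac16\sin\theta\,d\theta$. Hence
\[
P(0)=\frac1\pi\int_0^\pi P(y)W(\theta)\,d\theta=\int_0^{1/3}P(y)\kappa(y)\,dy .
\]
Applying this to $P(q+y)$ for $q\le2/3$ and to $P(q-y)$ for $q\ge1/3$ gives $SP=P$. Now $d/dy=(6/\sin\theta)\,d/d\theta$ and $|\sin2m\theta|\le\min(1,2m\sin\theta)$. With (\ref{V}), these give
\[
|\kappa(y)|+m^{-2}|\kappa'(y)|\le B_N\,m^2(1+m\theta)^{-2N}\le B_N\,m^2(1+m^2y)^{-N}.
\]
Both $\kappa$ and $\kappa'$ tend to 0 as $\theta$ tends to 0 or $\pi$. So $\kappa$ is continuously differentiable on the real line, and (\ref{ker}) follows. \done

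For a continuous function $r$, put $\|r\|=\sup|r|/w$. Fix $c_0\in(0,1)$ smaller than the constant $c$ in Lemma~A2(b). If $\|r\|\le c_0$, the equation $\Psi_x(u)+\int_{J_x}r=0$ of step~1 has a unique root, and it lies in $(v_{x-1},v_x)$. For the resulting limits, put
\[
G_r(p)=\int_0^p(\Delta+r).
\]
This vanishes at the ends of every cell. Integration by parts shows that step~2 produces
\begin{equation}\label{next}
r^+(p)=-\int G_r(q)\,\partial_qK(q,p)\,dq .
\end{equation}

\head{Lemma A4.} Suppose that $n\ge2$, $0<\alpha\le1/4$ and $\epsilon=(\ell/h)^{1/2}\le1$. If $\|r\|\le c_0$ and $\|\tilde r\|\le c_0$, then
\begin{gather}
|G_r|\le B\ell w,\qquad |G_r-G_{\tilde r}|\le B\ell w\,\|r-\tilde r\|,\label{G}\\
\|r^+\|\le B\epsilon,\qquad \|r^+-\tilde r^+\|\le B\epsilon\,\|r-\tilde r\|.\label{contr}
\end{gather}

\head{Proof.} For $p\in J_x$,
\begin{equation}\label{min}
G_r(p)=\min\Big\{\int_{v_{x-1}}^p(\alpha-H_{x-1}+r),\ \int_p^{t_x}(H_x-\alpha-r)\Big\}.
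\end{equation}
To see this, note that $G_r$ equals the first integral for $p\le u_x$ and the second for $p\ge u_x$. The first minus the second is $\Psi_x(p)+\int_{J_x}r$, which has the sign of $p-u_x$.

From (\ref{min}), $|G_r-G_{\tilde r}|\le\omega_x\|r-\tilde r\|$ on $J_x$, and $\omega_x\le24\ell w$ there. When $r=0$, the first integral lies in $[0,B\omega_x]$ by Lemma~A2(b). The second is non-negative, except in the last cell, where it is at least $-\alpha|I_n|\ge-3\omega_{n-1}$. This proves (\ref{G}).

By (\ref{slow}), $w(q)\le\epsilon^{-1}w(p)(1+|p-q|/h)^{1/2}$. So (\ref{ker}) with $N=2$ gives
\[
\int\ell\,w(q)\,|\partial_qK(q,p)|\,dq\le B\ell\epsilon^{-1}h^{-1}w(p)=B\epsilon\,w(p),
\]
and (\ref{contr}) follows from (\ref{next}) and (\ref{G}). \done

Take $A$ large. Then (\ref{width}) implies that $n\ge2$ and that $B\epsilon\le\min(c_0,1/2)$ in (\ref{contr}). The map $r\mapsto r^+$ is a contraction of the complete metric space $\{\|r\|\le c_0\}$. Its iterates converge to a fixed point $r$ with $\|r\|\le B\epsilon$, and the roots in step~1 converge to the interlacing limits that correspond to $r$.

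Put $g=\Delta+r$. At the fixed point, $r(p)=\int g(q)K(q,p)\,dq$. Hence $\int rf=\int g\,Sf$, which is (\ref{key}). On $J_x$ we have $g\le\alpha-H_{x-1}+|r|\le Bw$, and $\int g=0$. So $\int|g|\le2B\int w\le2B\pi\alpha\ell^{1/2}$. \done

\subsection*{Proofs of Propositions 2 and 3}
The next lemma gives both of the bounds for arbitrary limits.

\head{Lemma A5.} Let $0<\alpha\le1/4$ and $m\ge1$. Either put $\xi=\sin^2(\pi p/2)$ and $\nu=1$, or put $\xi=p$ and $\nu=2$. If some non-randomised limits are calibrated for every polynomial in $\xi$ of degree at most $m$, then $m^{-\nu}\ge c\min(1,\ell)$.

\head{Proof.} In both cases $p^{2/\nu}\le\xi\le3p^{2/\nu}$. Write $\xi=\sin^2(\theta/2)$ with $0\le\theta\le\pi$. For $1\le j\le\lceil m/4\rceil$, the function $\{\sin(j\theta/2)/\sin(\theta/2)\}^8$ is a polynomial in $\xi$ of degree $4(j-1)\le m-1$. It is at most $\min(j^8,\xi^{-4})$. It is at least $(2j/\pi)^8$ when $\theta\le\pi/j$, and hence when $p\le j^{-\nu}$. So the probability density $f_j$ that is proportional to it satisfies
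\begin{equation}\label{fej}
f_j(p)\le Bt^{-1}\min\{1,(p/t)^{-4}\},\qquad t=j^{-\nu}.
\end{equation}
Let $Q=1-C_u$ be the non-coverage probability.

First take $j=\lceil m/4\rceil$, so that $t\le16m^{-\nu}$. By (\ref{fej}), $\mu=\int\xi f_j\le Bt^{2/\nu}$. Calibration gives
\[
\alpha\mu=\int Q\,(2\mu-\xi)f_j\le2\mu\sup\{Q(p):\xi<2\mu\}.
\]
Hence there is a point $p_0\le a$ with $Q(p_0)\ge\alpha/3$, where $a=B_0m^{-\nu}$ for an absolute constant $B_0\ge1$. Let $x$ be the smallest index with $u_x<p_0$. Then
\begin{equation}\label{on}
\alpha/3\le P(X\ge x\mid p_0)\le\tbinom nxa^x,\qquad\text{and}\qquad Q(p)\ge b_x(p)\ \text{ for }p\ge a.
\end{equation}

By (\ref{fej}), there is an absolute constant $B_1\ge1$ such that each $f_j$ has at least half its mass in $[t/B_1,B_1t]$. Put $B_2=80B_1^2$. If $B_2a>1/2$ the lemma holds, so assume otherwise. The available values of $t$ run from at most $16a$ up to 1, in ratios of at most 4. One of them therefore lies in $[20B_1a,80B_1a]$, and its density $f_j$ has at least half its mass in $[20a,B_2a]$. As $\int Qf_j=\alpha$, it follows from (\ref{on}) that $b_x(p)\le2\alpha$ for some $p$ in that interval. Put $Y=2B_2na$. Since $p\le1/2$ we have $(1-p)^n\ge e^{-Y}$, so
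\[
2\alpha\ge\tbinom nxa^x\,20^xe^{-Y}.
\]
If $x\ge Y$, then $x\ge1$ and the right side is at least $(\alpha/3)(20/e)^x>2\alpha$, which is impossible. Hence $x<Y$. Then $\binom nxa^x\ge(2B_2)^{-Y}$; this is clear for $x=0$ and otherwise follows from $\binom nx\ge(n/x)^x$. Therefore $Y\log(2eB_2)\ge\log\{1/(2\alpha)\}\ge L/2$, and so $m^{-\nu}\ge c\ell$. \done

\head{Lemma A6.} Let $0<\alpha\le1/4$. For any monotone limits there are $n+1$ disjoint open intervals, each of length $1/\{8(n+1)\}$, on each of which $\Delta$ has constant sign and $|\Delta|\ge c_\alpha n^{-1/2}$.

\head{Proof.} Divide $[0,1]$ into $2(n+1)$ equal intervals. At least $n+1$ of them have no limit in their interior. In such an interior $\Delta=\alpha-H_x$ for some $x\in\{-1,\ldots,n\}$, so $\Delta$ is non-decreasing. Wherever $|\Delta|\le\alpha/4$, Lemma~A1 applies at the level $H_x(p)\le5/16$ and gives $\Delta'=d_x\ge c_\alpha n^{1/2}$. Take the last quarter of the interval if $\Delta\ge0$ at its midpoint, and the first quarter otherwise. \done

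\head{Proof of Proposition 2.} Extend $\Delta$ by reflection and put $\bar\Delta(q)=E\{\Delta(q+T)\}$. This function is even and has period 2, and
\begin{equation}\label{four}
\int\bar\Delta(q)\cos(\pi jq)\,dq=E(\cos\pi jT)\int\Delta(p)\cos(\pi jp)\,dp .
\end{equation}
In (i), the last integral vanishes for $j\le m$, by (\ref{key}) and Lemma~A3, and the expectation vanishes for $j>m$. The window has a density, since its characteristic function is integrable, so $\bar\Delta$ is continuous. Hence $\bar\Delta=0$ everywhere.

In (ii) we may assume that $\tau\le1/3$. For $j\le m=\lfloor1/(3\tau)\rfloor$ we have $E(\cos\pi jT)\ge1-\pi^2j^2\tau^2/2>0$. By (\ref{four}), the limits are calibrated for $\cos(\pi jp)$, $j=0,\ldots,m$. These functions span the polynomials of degree at most $m$ in $\sin^2(\pi p/2)$. So Lemma~A5 gives $6\tau\ge1/m\ge c\min(1,\ell)$. \done

\head{Proof of Proposition 3.} Calibration to degree $m$ follows from (\ref{key}) and Lemma~A3. The smoother reproduces the Taylor polynomial of $f$ of degree $s-1$ at any point $q$. So (\ref{ker}) with $N=s+2$ gives $|f(q)-Sf(q)|\le B_sh^s\sup|f^{(s)}|$, and (\ref{rate}) follows from Proposition~1. Part (ii) is Lemma~A5 with $\nu=2$.

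For (iii), place a rescaled copy of a fixed smooth bump on each interval in Lemma~A6, with height $c_sn^{-s}$ and with the sign of $\Delta$. Let $\phi$ be their sum. If $c_s$ is small enough, then $|\phi|\le1/2$ and $|\phi^{(s)}|\le1/2$, while $\int\Delta\phi\ge c_{\alpha,s}n^{-s-1/2}$. The densities $f_\pm=(1\pm\phi)/\int(1\pm\phi)$ satisfy $|f_\pm^{(s)}|\le1$. As $\int\Delta(1+\phi)-\int\Delta(1-\phi)=2\int\Delta\phi$, one of them has $|\int\Delta f_\pm|\ge\frac23\int\Delta\phi$. \done

\subsection*{Proof of Proposition 4}
Equivariance holds by the definition of $l_x$. Strict monotonicity and inclusion in the Clopper-Pearson intervals follow from interlacing. Greenberg and Mohri (2014) show that $P(Y\ge nq)>1/4$ if $Y\sim\mathrm{bin}(n,q)$ and $q>1/n$. For $1\le x\le n-1$, letting $q$ decrease to $1-x/n$ gives $H_{x-1}(x/n)\ge1/4\ge\alpha$. So $u_x>v_{x-1}\ge x/n$, and $l_x<x/n$ by symmetry. The cases $x=0$ and $x=n$ are immediate.

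For nesting, put $\ell_0=\log(1/\alpha_0)/n$ and $\epsilon_0=(\ell_0/h)^{1/2}\le A^{-1/2}$. Every iterate satisfies $\|r\|\le B\epsilon_0$. We show by induction that, for each $p$, it is also Lipschitz in $\alpha$ with constant $1/4$. This is true of $r=0$; suppose that it is true of the current iterate.

Fix $p$, and consider the range of $\alpha$ in which $p\in J_x$. Both integrals in (\ref{min}) are Lipschitz in $\alpha$. Changes in their integrands contribute at most $5|J_x|/4$ to the absolute values of their derivatives. An endpoint $v_y$ that moves does so at speed $1/d_y(v_y)$, and the integrand there is $\pm r(v_y)$. By Lemma~A2(c), it contributes at most $B\epsilon_0|I_x|$. So for large $A$ both integrals, and hence their minimum, have Lipschitz constant at most $16\ell_0$. As $\alpha$ varies, $p$ changes cell finitely often, and $G_r(p)=0$ at each change. Therefore $G_r(p)$ has Lipschitz constant at most $16\ell_0$ on all of $[\alpha_0,1/4]$. By (\ref{next}) and (\ref{ker}), $r^+(p)$ has Lipschitz constant at most $B\ell_0/h\le1/4$ when $A$ is large. This completes the induction, and the bound passes to the fixed point.

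Now fix $u\in[0,1]$. We have $\partial\Psi_x(u)/\partial\alpha=|J_x|$, since each integrand vanishes at its moving endpoint. By the same estimates, $\Psi_x(u)+\int_{J_x}r$ is Lipschitz in $\alpha$, and almost everywhere its derivative is at least $\frac34|J_x|-B\epsilon_0|I_x|>0$. It is also strictly increasing in $u$. So its root $u_x$ decreases as $\alpha$ increases, and $l_{n-x}$ increases. \done

\subsection*{Proof of Proposition 5}
Put $R(p)=\int_p^1\Delta$. Local correctness gives $R(u_i)\ge0$ for all $i$, and $R(0)=R(u_0)+\alpha u_0\ge0$. Between neighbouring points of $\{0,u_0,\ldots,u_n\}$ the function $\Delta$ is non-decreasing, so $R$ is concave. Hence $R\ge0$ on $[0,1]$. On each interval in Lemma~A6, $R$ is monotone with $|R'|\ge c_\alpha n^{-1/2}$, so its integral there is at least $c_\alpha n^{-5/2}$. Therefore $\int2p\,\Delta(p)\,dp=2\int R\ge c_\alpha n^{-3/2}$. \done

\subsection*{Proof of Proposition 6}
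Implied constants in this proof depend only on $\alpha$. Given $X=x$, the mean of Stevens' upper limit is $\bar u_x=v_{x-1}+\int_{I_x}(H_x-\alpha)/b_x$. When $p$ is uniform, $X$ is uniform on $\{0,\ldots,n\}$. So, by symmetry,
\begin{equation}\label{ael}
\mathrm{AEL}(\text{feedback})-\mathrm{AEL}(\text{Stevens})=\frac{2D}{n+1},\qquad D=\sum_{x=0}^n(u_x-\bar u_x).
\end{equation}
By (\ref{err}), $u_x-\bar u_x=\int_{I_x}\Delta/b_x$ for $x\le n-2$. The other two terms are $O(1/n)$, by Lemma~A2(a). Define $F=1/b_x$ on $J_x$ for $x\le n-2$, and $F=1$ on $J_{n-1}$. Then $D=\int\Delta F+O(1/n)$.

Let $r$ be the fixed point and $G=G_r$. We have $\Delta=G'-r$ and $\int rF=\int G'\,SF$, and $G$ vanishes at the ends of the cells. Hence
\begin{equation}\label{D}
D=-\int GF'+\int G\,(SF)'+O(1/n),
\end{equation}
where $F'$ is the derivative within cells.

Let $\varphi$ be the standard normal density and put $\lambda(p)=(1+\sigma^2)^{1/2}/\varphi(z)$. We claim that, uniformly within the cells,
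\begin{equation}\label{F}
F=\lambda+O(1),\qquad F'=n\{z/\varphi(z)+O(1/\lambda)\}.
\end{equation}
On $I_x$ we have $H_{x-1}\le\alpha\le H_x$. When $\sigma$ exceeds a suitable constant, the Berry-Esseen theorem therefore gives $np-x=z\sigma+O(1)$. The local limit theorem states that $|\sigma b_x-\varphi\{(x-np)/\sigma\}|\le B/\sigma$ (see Pitman, 1997), so $\sigma b_x=\varphi(z)+O(1/\sigma)$. As $(1/b_x)'=n(np-x)/(\sigma^2b_x)$, the claim follows in this case. When $\sigma$ is bounded, it is enough to show that $F=O(1)$ and $F'=O(n)$. This is trivial on $J_{n-1}$, where $\sigma$ is bounded. On any other cell, $b_x\ge cw$ at both ends by Lemma~A1, and hence throughout by log-concavity, while $|b_x'|\le n$. This proves (\ref{F}).

By (\ref{G}), $G=O\{1/(n\lambda)\}$ and $G-G_0=O\{\epsilon/(n\lambda)\}$. Also $\int\lambda^{-1}=O(n^{-1/2})$ and $\int\lambda^{-2}=O(n^{-1}\log n)$. From (\ref{ker}) and (\ref{F}), $\{S(F-\lambda)\}'=O(1/h)$. As $S1=1$ and $|\lambda(p)-\lambda(q)|=O\{n|p-q|/\lambda(q)\}$,
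\[
(S\lambda)'(q)=\int\partial_qK(q,p)\{\lambda(p)-\lambda(q)\}\,dp=O\{n/\lambda(q)\}.
\]
Substituting these estimates in (\ref{D}), and noting that $1/(nh)\le\epsilon^2\le\epsilon$, gives
\begin{equation}\label{D2}
D=-\frac{nz}{\varphi(z)}\int G_0+O(\epsilon n^{-1/2})+O(n^{-1}\log n).
\end{equation}

It remains to evaluate $\int G_0$, which does not depend on the smoother. Fix $\delta>0$. Uniformly on cells that meet $[\delta,1-\delta]$, we have $b_x\sim\varphi(z)/\sigma$ and $d_{x-1}\sim d_x\sim n\varphi(z)/\sigma$. Since $b_x(v_x)=\int_{I_x}d_{x-1}$, it follows that $|I_x|\sim1/n$. By (\ref{min}), $G_0(p)$ is asymptotic to $n\varphi(z)/(2\sigma)$ times the squared distance from $p$ to the nearer end of its cell. Its average over the cell is therefore asymptotic to $\varphi(z)/(24n\sigma)$. The other cells contribute $O(\delta^{1/2}n^{-3/2})$ to $\int G_0$. As $\int\sigma^{-1}=\pi n^{-1/2}$ and $\delta$ is arbitrary, $\int G_0\sim\pi\varphi(z)n^{-3/2}/24$. The result follows from (\ref{ael}) and (\ref{D2}). \done

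\subsection*{Proof of Proposition 7}
For large $n$, let $u_x^{(n)}$ be the limits in Proposition~2(i) with $m=\lfloor n/(AL)\rfloor$. By Lemma~A2(a), $nu_x^{(n)}\le4L(x+1)$ for $x<n$. So there is a subsequence along which $nu_x^{(n)}$ converges for every $x$, to $u_x$ say. If $|y|$ is not one of the $u_x$, the extended binomial coverage at $y/n$ converges along this subsequence to the Poisson coverage $C_u(|y|)$. For $\tau\ge2AL$ and large $n$ we have $4n/\tau\le\pi m$. Hence the binomial coverage at $(q+\tau Z)/n$ has expectation $1-\alpha$. As $Z$ has a density, bounded convergence gives the result. \done

\subsection*{Proof of Proposition 8}
In this proof, probabilities and expectations refer to the joint distribution of $(p,X)$ under the uniform prior. Let $\hat p_i=X_i/n_i$, let $\mathcal V$ be the space of polynomials in the proposition, and put $\|f\|_1=E|f(p)|$. The first step is to show that members of $\mathcal V$ vary little over the posterior distribution.

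\head{Lemma A7.} The constant $B_k$ can be chosen so that the following holds when $\eta\le1/2$. If sets $\Gamma_x$ satisfy $P(p\in\Gamma_x\mid X=x)\le2\alpha$ for all $x$, then for every $f\in\mathcal V$,
\begin{equation}\label{mz}
E\big[\,|f(p)-f(\hat p)|\,\{1(p\in\Gamma_X)+\alpha\}\big]\le\tfrac14\eta\,\alpha\,\|f\|_1 .
\end{equation}

\head{Proof.} Here $B$ may depend on $k$. By enlarging $B_k$ we may assume that $m\ell^{1/2}$ is smaller than any given constant that depends on $k$. Write $p_i=\sin^2(\theta_i/2)$ and $\hat p_i=\sin^2(\hat\theta_i/2)$ with angles in $[0,\pi]$, and put $R=\max_i|\theta_i-\hat\theta_i|$.

The posterior probability that $p_i>q$ is $P(Y\le x_i)$, where $Y\sim\mathrm{bin}(n_i+1,q)$, and $x_i\le(n_i+1)\hat p_i\le x_i+1$. By Jensen's inequality, the Kullback-Leibler divergence between Bernoulli distributions whose angles differ by $t$ is at least $-2\log\cos(t/2)\ge t^2/4$. So Chernoff's bound gives $P(R>t\mid x)\le2ke^{-nt^2/4}$. Integrating $jt^{j-1}\min(2\alpha,2ke^{-nt^2/4})$ and $jt^{j-1}2ke^{-nt^2/4}$ over $t>0$ yields
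\begin{equation}\label{mom}
E[R^j\{1(p\in\Gamma_x)+\alpha\}\mid x]\le B\alpha\ell^{j/2}\qquad(j=1,\ldots,3k+1).
\end{equation}

Put $F(\theta)=f(p)$. This is a cosine polynomial of degree at most $m$ in each variable, so
\begin{equation}\label{rep}
F(\theta)=\int_{[0,\pi]^k}F(t)\prod_i\frac{V_m(\theta_i-t_i)+V_m(\theta_i+t_i)}{2\pi}\,dt .
\end{equation}
Let $\Omega(y)=m(1+m|y|)^{-3}$ and $F^*(\theta)=\int_{[0,\pi]^k}|F(t)|\prod_i\Omega(\theta_i-t_i)\,dt$. By (\ref{V}), $|\nabla F|\le BmF^*$. The values of $F^*$ at two points whose coordinates differ by at most $R$ are within a factor $(1+mR)^{3k}$ of each other. Hence
\[
|f(p)-f(\hat p)|\le BmR(1+mR)^{3k}F^*(\hat\theta).
\]
By (\ref{mom}), the left side of (\ref{mz}) is at most $B\alpha m\ell^{1/2}\,EF^*(\hat\theta)$. It remains to show that $EF^*(\hat\theta)\le B\|f\|_1$.

Since $P(mR\le1\mid x)\ge1/2$, we have $EF^*(\hat\theta)\le B\,EF^*(\theta)$. The prior density of $\theta_i$ is $\frac12\sin\theta_i$, and $\int_0^\pi\Omega(\theta-t)\sin\theta\,d\theta\le B(\sin t+1/m)$. So
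\[
EF^*(\theta)\le B\int_{[0,\pi]^k}|F(t)|\prod_i(\sin t_i+1/m)\,dt .
\]
In one variable, (\ref{rep}) gives $\sup|F|\le Bm\int_0^\pi|F|$. So points within $c/m$ of 0 or $\pi$ contribute at most half of $\int_0^\pi|F|$, and hence $m^{-1}\int_0^\pi|F|\le B\int_0^\pi|F(t)|\sin t\,dt$. Applying this to each variable in turn removes the terms $1/m$, and gives $EF^*(\theta)\le B\|f\|_1$. \done

Let $\rho(y)=\max\{-1,\min(1,y)\}$. Every posterior distribution of $\psi(p)$ is continuous. So, for each $f\in\mathcal V$ and each $x$, we can choose $u_x(f)$ such that the set $\Gamma_x(f)=\{\psi>u_x(f)\}$ has posterior probability $\alpha[1+\eta\rho\{f(\hat p)\}]$. Give $\mathcal V$ an inner product, and define $\Lambda:\mathcal V\to\mathcal V$ by
\[
\langle\Lambda(f),g\rangle=E\big(g(p)\,[1\{p\in\Gamma_X(f)\}-\alpha]\big)\qquad(g\in\mathcal V).
\]
For each $x$ the sets $\Gamma_x(f)$ are nested and their posterior probabilities are continuous in $f$. Hence $\Lambda$ is continuous.

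Lemma~A7 implies that $E|f(p)-f(\hat p)|\le\frac14\eta\|f\|_1$, so $E|f(\hat p)|\ge\frac12\|f\|_1$. Also $y\rho(y)\ge|y|-1$. Writing $f(p)=f(\hat p)+\{f(p)-f(\hat p)\}$ and using Lemma~A7 again,
\[
\langle\Lambda(f),f\rangle\ge\alpha\eta\,E[f(\hat p)\rho\{f(\hat p)\}]-\tfrac14\alpha\eta\|f\|_1\ge\alpha\eta\big(\tfrac14\|f\|_1-1\big).
\]
This is positive on a sphere of large radius $a$ in the finite-dimensional space $\mathcal V$. If $\Lambda$ had no zero in the corresponding ball, Brouwer's theorem would give a fixed point of $f\mapsto-a\Lambda(f)/\langle\Lambda(f),\Lambda(f)\rangle^{1/2}$. That point would lie on the sphere and have $\langle\Lambda(f),f\rangle<0$, which is impossible. So $\Lambda(f)=0$ for some $f$, and the limits $u_x(f)$ have both of the stated properties. \done

\end{document}
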